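# DISCOUNT AGAINST EXPANSION: MINIMAX RATES FOR ACTIVE LEARNING OF OPTIMAL CONTROL POLICIES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many exact action-value queries are needed to learn the optimal policy of a deterministic discounted control problem with finitely many inputs. In $n$ state dimensions, bisection on the switching set attains the cost-sensitive loss $N^{-2/(n-1)}$ up to logarithms. This rate is optimal for Lipschitz boundaries observed through labels, and its optimality for control problems was left open. We determine the exponent for problems with a $C^k$ cost ($k>1$), $\Lambda$-Lipschitz one-step maps ($\Lambda>1$), and near-ties confined to an $(n-1)$-dimensional band. It depends on the discount $\gamma$ through $\theta=\log(1/\gamma)/\log\Lambda$.

For known dynamics and $k\ge n/(n-1)$, the exponent is a weighted mean of $2k/(n-1)$, the exponent of a $C^k$ surface, and $2k/n$, the exponent of the best nonadaptive design. The first has weight $\min\{1,\theta/k\}$. The dimension saved by active learning is therefore lost as $\gamma\to1$, even with a single Lipschitz switching surface of constant cost slope. For unknown $C^k$ dynamics and an expert that also returns successor states, the exponent $2/(n-1)$ can be improved exactly when $\theta>n/((n-1)k+1)$. The lower bounds use two input levels. For unknown dynamics they also require $n-1$ periodic coordinates and an integer $\Lambda$.

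## 1 Introduction

An optimal feedback law over a finite input grid is a classifier, and each training example for it costs one optimal control solve. Anonymous (2027) shows that its cost-sensitive loss is a weighted squared error of its switching surfaces. Bisection on these surfaces then improves the rate of uniform labelling from $N^{-2/n}$ to $N^{-2/(n-1)}$. The matching lower bound is imported from the theory of label queries on boundary fragments, and that paper expressly does not claim it for control problems. Their surfaces are generated by a cost and a dynamics, usually smooth ones, and their expert returns action values. We ask how much these two facts are worth.

Consider a system in the plane with a $C^2$ cost. A grid of $N$ queries determines the cost to accuracy $N^{-1}$ and yields the loss $N^{-2}$. Placing the queries on a $C^2$ switching curve would yield $N^{-4}$. But the position of the curve depends on the cost along every trajectory that leaves it. Expanding dynamics stretch the curve and fold it until its image fills a region of the plane, and the curve then encodes a function of two variables. Discounting weakens this dependence while expansion spreads it, and the exponent is set by their ratio $\theta$. Here it equals $\min\{2+\theta,4\}$.

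- **Theory** (Section 4). Upper and lower bounds with a common exponent, for known and for unknown dynamics. They give the exact gain of adaptive over nonadaptive sampling for known dynamics, and the exact range in which $N^{-2/(n-1)}$ can be improved, under the restrictions stated in the abstract.
- **Method** (Section 3). An elimination learner that queries along the forward images of the undecided states. It is not told where the switching set lies.
- **Examples** (Section 5). Two-input systems, with action values in closed form, that fold one switching surface through a slab of the state space. They prove the lower bounds against an expert that returns all action values.

## 2 Problem Statement

**Control problem.** Let $n\ge2$ and $d=n-1$. The state space $\mathcal X$ is the *cube* $[0,1]^n$ or the *cylinder* $(\mathbb R/\mathbb Z)^d\times[0,1]$, with the maximum metric and the uniform distribution $\nu$. The input grid $\mathcal A$ has $M\ge2$ levels, and input $u$ acts by a one-step map $\Phi_u:\mathcal X\to\mathcal X$. With the time step absorbed in the cost and $\gamma\in(0,1)$,
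$$Q^*(x,u)=q(x)+wu^2+\gamma V^*(\Phi_u x),\qquad V^*=\min_u Q^*(\cdot,u),\qquad A^*=Q^*-V^*.$$
The weight $w$ is known and the state cost $q$ is not. Adding a constant to $q$ changes no advantage, so we do not insist on $q\ge0$.

**Expert.** A query at $x$ returns the row $Q^*(x,\cdot)$. With *known dynamics* the learner is given the maps $\Phi_u$. With *unknown dynamics* it is not, and a query also returns the successors $\Phi_u x$. In both cases two queries reveal one value of the cost,
$$q(x)=Q^*(x,u)-wu^2-\gamma\min_v Q^*(\Phi_u x,v).\tag{1}$$

**Error measure.** A learner makes $N$ queries, possibly at random, and returns a policy $\hat\pi$. It is *nonadaptive* if it chooses all queries before seeing any answer. Its cost-sensitive loss is
$$L(\hat\pi)=\int A^*(x,\hat\pi(x))\,d\nu(x).$$
We count queries and not computation.

## 3 Active Learning Downstream of the Switching Set

**Menus.** A *$t$-menu* assigns to each state a set $\mathcal M(x)\subseteq\mathcal A$ that contains every optimal input and only inputs with $A^*(x,u)\le t$. Its *undecided set* is $U=\{x:|\mathcal M(x)|\ge2\}$. Each iteration turns a $t$-menu into a $t/2$-menu. When the budget is spent, the learner returns the first input of its last menu at every state.

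**Local models.** To *fit a set $S$ at mesh $\delta$*, partition $\mathcal X$ into cubes of side $1/\lceil1/\delta\rceil$. On each cube that meets $S$, use (1) to interpolate $q$ by a tensor-product polynomial at $\lceil k\rceil^n$ equispaced nodes. Unknown maps $\Phi_u$ are interpolated in the same way, with angles lifted locally and the other coordinates clipped to $[0,1]$. Known maps are used exactly.

**Downstream sampling.** An iteration has a depth $J\ge1$ and meshes $\delta_j$, constant for $j\ge J$. Put $S_0=U$. Fitting $S_j$ at mesh $\delta_j$ gives $\hat q_j$ and $\hat\Phi_{j,u}$, and the next set is
$$S_{j+1}=\{\hat\Phi_{j,u}x:\ x\in S_j,\ u\in\mathcal M(x)\}\qquad(j+1<J).$$
For $j\ge J$ take $S_j=\mathcal X$, with one fit shared by all these times.

**Elimination.** The learner computes the bounded solution of
$$\hat Q_j(x,u)=\hat q_j(x)+wu^2+\gamma\min_{v\in\mathcal M(x')}\hat Q_{j+1}(x',v),\qquad x'=\hat\Phi_{j,u}x,$$
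for $x\in S_j$ and $u\in\mathcal M(x)$. This is a contraction for $j\ge J$ and a backward recursion before. At each $x\in U$ it keeps the inputs whose value $\hat Q_0(x,u)$ is within $t/4$ of the smallest.

## 4 Query Complexity and Allocation

This section chooses the meshes and shows that no learner has a better exponent. All proofs are in Appendix A.

**Assumptions.** Fix $\Lambda>1$, $k>1$ and $K>0$.

- (B1) (*Expansion.*) Every $\Phi_u$ is $\Lambda$-Lipschitz.
- (B2) (*Smooth cost.*) The Hölder norm $\|q\|_{C^k}$ is at most $K$.
- (B3) (*Thin band.*) Let $B_t$ be the set of states at which two or more inputs have advantage at most $t$. For $0<t\le1$, at most $Kt^{-d}$ cubes of side $t$ cover $B_t$.

Anonymous (2027) assumes that the switching set consists of finitely many Lipschitz graphs (A1). It also assumes that in a tube around each graph the advantage of the competing input is between $g^-$ and $g^+$ times the vertical distance, while that of the other inputs is bounded below (A2). These imply (B3) when the action gap is bounded below outside the tubes.

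The class $\mathcal K$ consists of the problems satisfying (B1)–(B3), with known dynamics. The class $\mathcal U$ has unknown dynamics and also requires $\|\Phi_u\|_{C^k}\le K$. Define
$$\theta=\frac{\log(1/\gamma)}{\log\Lambda},\qquad \kappa=\begin{cases}k&\text{on }\mathcal K,\\ k\min\{1,\theta\}&\text{on }\mathcal U,\end{cases}\qquad \beta=\min\Big\{\kappa,\ \frac{d\kappa+\theta}{n}\Big\}.$$
For $\gamma=e^{-\rho h}$ and $\Lambda=e^{\lambda h}$ we have $\theta=\rho/\lambda$. We call $\theta=k$ *critical*, and on $\mathcal U$ also $\theta=1$. At every other value $\theta\ne\kappa$. The constants $c,C>0$ depend only on $n,k,\gamma,\Lambda,K,M$, which the learner knows.

**Lemma 1 (Elimination).** *Let $\theta$ be noncritical. There is a constant $C_1$ such that, if all $\delta_j\le1/(4\Lambda)$ and $C_1\sum_{j\ge0}\gamma^j\delta_j^\kappa\le t/8$, one iteration turns a $t$-menu into a $t/2$-menu.*

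The mesh may thus coarsen downstream, while the sets to be fitted grow. Let $\mathcal N(S,s)$ be the least number of closed balls of radius $s/2$ in $\mathcal X$ that cover $S$.

**Lemma 2 (Downstream covering).** *Suppose $\hat\Phi_{i,u}$ is within $e_i$ of $\Phi_u$ on $S_i$. Let $s_0>0$ and $s_{i+1}=\Lambda s_i+2e_i$. For $j<J$,*
$$\mathcal N(S_j,s_j)\le3^nM\sum_{i=0}^{j}\mathcal N(U,s_i).$$

Counting input sequences would give a factor $M^j$ and a wrong exponent. That factor is absent because trajectories branch only inside $U$, where all branches share one cover.

**Allocation.** At tolerance $t\le1/2$ put $r=t^{1/\beta}$, and let $J$ be the least integer with $\Lambda^J\ge r^{-1/n}$. Let $j_*=J$ if $\theta<\kappa$ and $j_*=0$ otherwise. With $\eta=\min\{1-1/k,\ |1-\theta/\kappa|/2\}$ and a small constant $\sigma\in(0,1)$, take
$$\delta_j=\sigma r\Lambda^{j+\eta|j-j_*|}\quad(j<J),\qquad \delta_j=\sigma r^{d/n}\quad(j\ge J).\tag{2}$$
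The query allowance of $S_j$ decays geometrically with the distance from $j_*$. Under strong discounting it peaks on the switching set. Under weak discounting it peaks $J$ steps later, when the image of that set can fill the state space.

**Theorem 3 (Rates over control problems).**

*(i) On $\mathcal K$ and on $\mathcal U$, if $\beta\ge1$ and $\theta$ is noncritical, the learner of Section 3 with allocation (2) achieves*
$$\sup_x A^*(x,\hat\pi(x))\le CN^{-\beta/(n-1)},\qquad L(\hat\pi)\le CN^{-2\beta/(n-1)}.$$
*At a critical $\theta$ these bounds are achieved with any smaller number in place of $\beta$.*

*In (ii) and (iii) let $\mathcal A=\{\pm u_{\max}\}$ and $K\ge K_0(n,k,\gamma,\Lambda)$.*

*(ii) Every learner satisfies*
$$\sup\ \mathbb E\,L(\hat\pi)\ge cN^{-2\max\{1,\beta\}/(n-1)}.$$
*This holds over $\mathcal K$ on the cube for every $\Lambda>1$, and over $\mathcal K$ and $\mathcal U$ on the cylinder for every integer $\Lambda\ge2$. The hard problems have one switching surface and satisfy (A1) and (A2) with $g^-=g^+=\gamma$, uniformly in $N$.*

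*(iii) The minimax loss of nonadaptive learners over $\mathcal K$ is of order $N^{-2k/n}$.*

For $\beta\ge1$ and noncritical $\theta$, parts (i) and (ii) match up to a constant. Summing the uniform bound in (i) along a trajectory also bounds the closed-loop cost gap from every initial state by $CN^{-\beta/(n-1)}/(1-\gamma)$, with no concentrability coefficient.

**Corollary 4 (The gain of active learning).** *In the settings of Theorem 3(ii), let $k\ge n/(n-1)$ and $\vartheta=\min\{1,\theta/k\}$. The minimax exponent over $\mathcal K$ is*
$$(1-\vartheta)\,\frac{2k}{n}+\vartheta\,\frac{2k}{n-1}.$$

Active learning saves a full dimension only when $\gamma\Lambda^k\le1$. For fixed $\Lambda$, its advantage in the exponent over nonadaptive sampling tends to zero as $\gamma\to1$. This happens although the hard problems have the simplest switching geometry that (A1) and (A2) allow.

**Corollary 5 (When bisection is optimal).** *In the settings of Theorem 3(ii), consider the problems that also satisfy (A1) and (A2), with constants that admit the hard problems. The exponent $2/(n-1)$ can be improved over $\mathcal K$ if and only if $(n-1)k+\theta>n$, and over $\mathcal U$ if and only if*
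$$\theta>\frac{n}{(n-1)k+1}.$$

At or below these thresholds, the idealised bisection learner of Anonymous (2027, Theorem 3), which is given the tubes, is optimal up to logarithms. In particular, every finite smoothness of the cost and the unknown dynamics fails to improve its exponent once $\gamma$ is close enough to one.

Small $\theta$ is the practical regime. The pendulum of that paper has $\gamma=0.99$ and expands by about $e^{0.05\sqrt{15}}$ per step at the upright position, so $\theta<0.053$. At such a $\theta$ and $n=k=2$, Corollary 4 gives an exponent below $2.06$, against $2$ without adaptivity and $4$ for a $C^2$ curve. This figure describes the worst case of the class, and the pendulum itself may be easier.

## 5 Hard Systems

Write $x=(z,y)$ with $y\in[0,1]$, and denote the inputs by $\pm$. Their common input cost is a constant, which we drop. A decision is made near $y=3/4$. Input $-$ incurs a cost linear in $y$. Input $+$ sends the state close to $y=0$, from where it climbs into a layer that holds the unknown part of the problem. During the climb, $z$ is stretched and folded.

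**Dynamics.** Let $y_*=1/32$ and $a=y_*/\Lambda$. Fix closed intervals $Y$ and $I$ with
$$a<\min Y<\max Y<\min I<y_*<\max I<1/16.$$
The *layer* is $\{y\in Y\}$. Fix a smooth $G:[0,1]\to[0,1/16]$ with $|G'|\le\Lambda$ such that

- $G(y)=\Lambda y$ on $[0,a]$, and $G=0$ on $[1/2,1]$;
- $G([a,1/4])\subseteq I$, and $G=y_*$ on $Y\cup[3/16,1/4]$;
- $G(y)-y_*=\Lambda(y-y_*)$ near $y_*$, and $G\ne y_*$ on $I\setminus\{y_*\}$.

On $[a,1/4]$ such a $G$ is obtained from the constant $y_*$ by perturbations of arbitrarily small height. Fix also a smooth $\chi:[0,1]\to[0,1]$ with $|\chi'|\le16$, zero on $[0,1/2]$ and one on $[5/8,1]$.

Let $J\ge1$ and let $\tau$ be a $\Lambda$-Lipschitz map of the $z$-space to itself. Let $\phi(z)$ take values in the middle third of $Y$, with Lipschitz constant at most $\Lambda^{J-1}/2$. Set
$$\Phi_-(z,y)=\Big(\tau z,\ \frac{3+y}{16}\Big),\qquad \Phi_+(z,y)=\big(\tau z,\ G(y)+\chi(y)\Lambda^{1-J}\phi(z)\big).$$
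Both maps satisfy (B1), since on $\{y\ge1/2\}$ the last component of $\Phi_+$ has Lipschitz constant at most $16/32+1/2$. On the cube they are the Euler steps of length $h$ of the Lipschitz control-affine system with drift $(\Phi_++\Phi_--2x)/(2h)$ and input field $(\Phi_+-\Phi_-)/(2hu_{\max})$.

**Cost.** Let $v(y)=c_0|y-y_*|^\theta$. The function $v-\gamma\,v\circ G$ vanishes near $y_*$ because $\gamma\Lambda^\theta=1$, and it is smooth on the rest of $I$. For small $c_0>0$ we can therefore fix a smooth $q_0(y)$ with

- $q_0=0$ on $[0,\max Y]$, and $q_0=v-\gamma\,v\circ G$ on $I$;
- $|q_0|\le(1-\gamma)/100$ on $[0,1/16]$;
- $q_0((3+y)/16)=3/4-y$ for $y\in[0,1]$.

**The unknown part.** Let $p\ge0$ be a continuous function supported in the layer. It can be planted in two ways.

- *In the cost:* take $q=q_0+p$.
- *In the dynamics:* take $q=q_0$ and add $b=(p/(\gamma c_0))^{1/\theta}$ to the last component of $\Phi_+$.

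In the second case the unstable height $y_*$ converts the displacement $b$ into the cost $p$. For $\theta<1$ this is an amplification, so a very smooth perturbation of the dynamics can act as a rough cost.

**Lemma 6 (Action values).** *Let $\sup p$ be sufficiently small, and put $E(z)=(\tau^Jz,\phi(z))$. Under either planting,*
$$Q^*(x,-)-Q^*(x,+)=\gamma\,(F(z)-y)\quad\text{for }y\ge5/8,\qquad F=3/4-\gamma^{J-1}\,p\circ E.$$
*The difference exceeds $\gamma/10$ for $y\le5/8$. The answer to a query at $x$, successors included, depends on $p$ only through its value at one point at most, and this point does not depend on $p$.*

The switching surface thus reads $p$ along the sheet $E$. The next lemma spreads this sheet evenly through a slab.

**Lemma 7 (Folding).** *Put $r=\delta\Lambda^{-J}$. In each case below there are admissible $\tau,\phi$ and a set $Z$ of $z$-values with $|Z|\ge c$ such that*
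$$|Z\cap E^{-1}(H)|\le Cr^d\quad\text{for every cube }H\text{ of side }\delta.\tag{3}$$

*(a) $J=1$ and any $\delta$, on either space.*

*(b) Any $J$ and $\delta=\Lambda^{-dJ}$, on the cube.*

*(c) Any $J$ and $\delta=\Lambda^{-dJ}$, on the cylinder with integer $\Lambda$.*

*In (a) and (c), $\tau$ and $\phi$ are $C^\infty$ with derivative bounds independent of $J$ and $\delta$.*

In (b) and (c) we have $r^d=\delta^n$. A surface of dimension $n-1$ therefore depends on order $\delta^{-n}$ separate cells of the state space.

## 6 Related Work

**Active learning of boundaries.** Castro & Nowak (2008) give minimax active rates for the boundary fragments of Korostelev & Tsybakov (1993). Bachoc et al. (2021) approximate level sets from exact values by local interpolation and elimination, the scheme our learner extends. In these works the smoothness of the boundary, or of the function defining it, is an assumption. Here the assumptions concern the control problem, and the effective smoothness $\beta$ is derived. The last step of our lower bound is the standard hypercube argument (Tsybakov, 2009).

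**Learning switching sets.** The closest work is Anonymous (2027), from which we take the problem, the expert and the loss. Pokou (2026) also bounds the cost of policy reconstruction through the geometry of decision boundaries, using label queries. Neither gives a rate governed by the ratio of discount to expansion. Simchowitz et al. (2025) embed nonparametric regression in a control system and amplify its errors through instability, in order to bound the closed-loop error of imitation from demonstrations.

**Dynamic programming.** Action elimination goes back to MacQueen (1967), and query lower bounds for continuous-state dynamic programming to Chow & Tsitsiklis (1989). The idea of refining the states that influence a switching boundary is due to Munos & Moore (2002), who use it as a splitting heuristic. Theorem 3 gives a version of it with an optimal allocation. The Hölder exponent $\min\{1,\rho/\lambda\}$ of the value function is classical (Bardi & Capuzzo-Dolcetta, 1997). So is the construction of a cost from a prescribed value function (Boldrin & Montrucchio, 1986). The growth of the number of monotone pieces of an interval map, used in Lemma 7, is studied by Misiurewicz & Szlenk (1980).

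## 7 Conclusion

The dimension of the switching set does not by itself determine what active learning gains. The rate also depends on how fast the dynamics spread that set, compared with how fast the discount forgets. Smooth data can improve on $N^{-2/(n-1)}$, and over the classes studied here Theorem 3 says when and by how much.

*Limitations.* The results concern one-step maps at a fixed time step, and the constants are not uniform as $\gamma\to1$ or $\Lambda\to1$. The upper bound uses exact action values, and we do not know whether labels or advantages alone suffice. The hard systems are not invertible and depend on $N$, with uniform constants. The smooth folding map on the cylinder is not the time step of a continuous vector field. We do not determine the exponents for invertible dynamics, or in general for unknown dynamics on the cube or with noninteger $\Lambda$.

## References

Anonymous. Cost-aware active learning of optimal control policies on the switching set. Submission to ICLR, 2027.

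F. Bachoc, T. Cesari, and S. Gerchinovitz. The sample complexity of level set approximation. *AISTATS*, 2021.

M. Bardi and I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.

M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, 40, 1986.

R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54, 2008.

C.-S. Chow and J. Tsitsiklis. The complexity of dynamic programming. *Journal of Complexity*, 5, 1989.

A. Korostelev and A. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

J. MacQueen. A test for suboptimal actions in Markovian decision problems. *Operations Research*, 15, 1967.

M. Misiurewicz and W. Szlenk. Entropy of piecewise monotone mappings. *Studia Mathematica*, 67, 1980.

R. Munos and A. Moore. Variable resolution discretization in optimal control. *Machine Learning*, 49, 2002.

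F. Pokou. A geometric theory of decision boundaries in structured Markov decision processes. arXiv:2609.18610, 2026.

M. Simchowitz, D. Pfrommer, and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. *COLT*, 2025.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proofs

**Proof of Lemma 1.** Interpolation reproduces the Taylor polynomial of degree $\lceil k\rceil-1$, and its norm does not depend on the size of the cube. Its error at mesh $\delta$ is therefore at most $C\delta^k$. Angles can be lifted consistently because $\Lambda\delta\le1/4$.

Applying the same input sequence from two states gives, for $\theta\ne1$,
$$|V^*(x)-V^*(x')|\le C\sum_{j\ge0}\gamma^j\min\{1,\Lambda^j|x-x'|\}\le C|x-x'|^{\min\{1,\theta\}}.$$
This estimate is needed only on $\mathcal U$. On both classes we obtain, for $x\in S_j$,
$$\big|\hat q_j(x)+wu^2+\gamma V^*(\hat\Phi_{j,u}x)-Q^*(x,u)\big|\le C_1\delta_j^\kappa.$$

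Let $D_j$ be the supremum of $|\hat Q_j-Q^*|$ over $x\in S_j$ and $u\in\mathcal M(x)$. Menus contain the optimal inputs, so $V^*(x')=\min_{v\in\mathcal M(x')}Q^*(x',v)$. Also $\hat\Phi_{j,u}x\in S_{j+1}$. Hence $D_j\le C_1\delta_j^\kappa+\gamma D_{j+1}$, and since the $D_j$ are bounded, $D_0\le t/8$.

At $x\in U$, every optimal input thus has estimated value within $t/4$ of the smallest and is kept. Every kept input has advantage at most $t/4+2D_0\le t/2$. Outside $U$ the menu already consists of the unique optimal input. □

**Proof of Lemma 2.** Take a smallest cover of $S_i$ by balls of radius $s_i/2$. For each input $u$, the map $\hat\Phi_{i,u}$ sends the part of $S_i$ in such a ball into a ball of radius $\Lambda s_i/2+e_i=s_{i+1}/2$.

Suppose a ball misses $U$. Each of its states has exactly one optimal input, which is its whole menu. The closed sets $\{A^*(\cdot,u)=0\}$ then partition the ball. Since the ball is connected, the menu is constant on it, and it contributes one ball to a cover of $S_{i+1}$.

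The balls that meet $U$ lie in the $s_i$-neighbourhood of $U$. Replace all of them by a cover of that neighbourhood with $3^n\mathcal N(U,s_i)$ balls, and apply all $M$ inputs. This gives
$$\mathcal N(S_{i+1},s_{i+1})\le\mathcal N(S_i,s_i)+3^nM\,\mathcal N(U,s_i).$$
Sum over $i$, using $S_0=U$. □

**Proof of Theorem 3(i).** Let $\theta$ be noncritical. We have $r^{-1/n}\le\Lambda^J\le\Lambda r^{-1/n}$. Since $\eta<1$ and $n\ge2$, every mesh in (2) is at most $\sigma\Lambda^2$.

*Accuracy.* For $j<J$, the relations $\gamma=\Lambda^{-\theta}$ and $\eta\kappa\le|\kappa-\theta|/2$ give
$$\gamma^j\delta_j^\kappa\le\sigma^\kappa\,r^\kappa\Lambda^{(\kappa-\theta)j_*}\,\Lambda^{-|\kappa-\theta||j-j_*|/2}.$$
If $\theta>\kappa$, then $r^\kappa\Lambda^{(\kappa-\theta)j_*}=r^\kappa=t$. If $\theta<\kappa$, it is at most $Cr^{\kappa-(\kappa-\theta)/n}=Ct$. The remaining terms satisfy
$$\sum_{j\ge J}\gamma^j\delta_j^\kappa\le\frac{\sigma^\kappa r^{(\theta+d\kappa)/n}}{1-\gamma}\le\frac{\sigma^\kappa t}{1-\gamma}.$$
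The whole sum is thus at most $C\sigma^\kappa t$, with $C$ independent of $\sigma$. Fix $\sigma$ so that Lemma 1 applies.

*Queries.* The global fit costs $C\delta_J^{-n}\le Cr^{-d}$ queries. For a given $j<J$, apply Lemma 2 with $e_i=C\delta_i^k$ and $s_0=\delta_j\Lambda^{-j}$. Since $\beta\ge1$, we have $s_0\ge\sigma r\ge\sigma t$. Using $\eta k\le k-1$,
$$\sum_{i<J}\Lambda^{-i}e_i\le Cr^k\Lambda^{\eta kJ}\sum_{i<J}\Lambda^{(k-1)i}\le Cr^k\Lambda^{2(k-1)J}\le Cr^{1+(k-1)(1-2/n)}\le Cr.$$
It follows that $\Lambda^is_0\le s_i\le C\Lambda^is_0$ for $i\le j$. In particular $s_j\le C\delta_j$.

The inclusion $U\subseteq B_t$ and (B3) give $\mathcal N(U,s)\le Cs^{-d}$ for $\sigma t\le s\le C$. By Lemma 2, the number of grid cubes that meet $S_j$ is at most
$$C\sum_{i\le j}(\Lambda^is_0)^{-d}\le Cs_0^{-d}\le Cr^{-d}\Lambda^{-\eta d|j-j_*|}.$$
Summing over $j$, the iteration costs at most $Cr^{-d}=Ct^{-d/\beta}$ queries.

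*Conclusion.* To start, fit $\mathcal X$ at a constant mesh with all inputs allowed, so that $Q^*$ is estimated to within $1/8$. The threshold $1/4$ then gives a $1/2$-menu. The query bounds of the later iterations grow geometrically, so $N$ queries reach a $t$-menu with $t\le CN^{-\beta/d}$. The returned policy has advantage at most $t$, and zero outside $B_t$. Hence $L(\hat\pi)\le t\,\nu(B_t)\le Kt^2$.

At a critical $\theta$ we have $\beta>1$. Increasing $\Lambda$ slightly enlarges the class, makes $\theta$ noncritical and changes $\beta$ arbitrarily little. □

**Proof of Lemma 6.** Under the constant input $+$, the height is at most $1/16$ after one step. A height in $[0,a]$ is multiplied by $\Lambda$. A height in $[a,1/4]$ moves into $I$ and stays there. This remains true after planting in the dynamics, since $y_*+b\in I$ for small $p$. Each such trajectory therefore visits the layer at most once, and up to that visit it does not depend on $p$.

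Let $W$ be the discounted cost of this trajectory. On $\{y\le1/16\}$ we have $|W|\le1/100+\sup p\le1/50$. On $\{y\in I\}$ the cost telescopes to $W=v$. On the layer $W=p$. Indeed, planting in the cost gives $W=p+\gamma v(y_*)$, and planting in the dynamics gives $W=\gamma v(y_*+b)$.

Define
$$V(x)=q(x)+\gamma\min\{3/4-y,\ W(\Phi_+x)\}.$$
For $y\le1/4$ the second term of the minimum is the smaller. Thus $V=W$ on $\{y\le1/16\}$. On $\{3/16\le y\le1/4\}$ the map $\Phi_+$ leads to the height $y_*$, so $V=q_0$ there. Consequently $V(\Phi_-x)=3/4-y$ and $V(\Phi_+x)=W(\Phi_+x)$ for every $x$. So $V$ is the bounded solution of the Bellman equation, and
$$Q^*(x,-)=q(x)+\gamma(3/4-y),\qquad Q^*(x,+)=q(x)+\gamma W(\Phi_+x).\tag{4}$$

By (4), an answer depends on $p$ only at the point where the $+$ trajectory from $x$ visits the layer. For $y\le5/8$ the difference of the action values is at least $\gamma(1/8-1/50)>\gamma/10$. For $y\ge5/8$ the trajectory is at $(\tau^iz,\Lambda^{i-J}\phi(z))$ at the times $1\le i\le J$. Before time $J$ these heights are below $a$ and cost nothing, so $W(\Phi_+x)=\gamma^{J-1}p(E(z))$. □

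**Proof of Lemma 7.** Let $y_0$ be the midpoint of $Y$ and $R=\Lambda^J$.

(a) Take the identity for $\tau$, $\phi\equiv y_0$, and the whole $z$-space for $Z$.

(b) Let $\tau$ apply $T(s)=\operatorname{dist}(\Lambda s,2\mathbb Z)$ in each coordinate. The iterate $T^J$ has $n_J$ affine pieces on $[0,1]$, all of slope $\pm R$, and their images have total length $R$. Fix $m$ with $\Lambda^m\ge4$, and let $\ell_0$ be the length of the shortest piece of $T^m$. An interval of length $\ell$ overlaps at most $2+\ell/\ell_0$ pieces of $T^m$. Hence
$$n_{J+m}\le2n_J+\Lambda^J/\ell_0,$$
and induction gives $n_J\le C_2\Lambda^J$.

Cut $[0,1]$ into $P=\lceil4C_2R\rceil$ equal intervals. Keep every second one, and discard those with a break point of $T^J$ in their interior. At least $P/4$ remain. Let $Z$ be the union of their $d$-fold products. Then $|Z|\ge4^{-d}$, and distinct product boxes are at least $1/P$ apart.

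Give the boxes distinct constant heights $\phi=y_0+c_2iP^{-d}$ with integers $0\le i<P^d$. On $Z$ this function is $c_2P$-Lipschitz. Extend it with the same constant and truncate it to $[y_0,y_0+c_2]$. It is admissible for a small $c_2$ independent of $J$. The heights are at least $c\delta$ apart, so a cube of side $\delta$ meets the images of at most $C$ boxes. Its preimage in each has measure at most $(\delta/R)^d=r^d$.

(c) Let $\tau z=\Lambda z \bmod 1$ and $Z=[1/4,3/4]^d$. With a fixed smooth cutoff $\omega$, supported in $(0,1)^d$ and equal to one on $Z$, put
$$\phi(z)=y_0+c_2\,\omega(z)\sum_{i=1}^dR^{1-i}z_i.$$
Its derivatives are bounded independently of $J$, and it is admissible for small $c_2$.

The base of $H$ splits into at most $2^d$ boxes in $[0,1)^d$. A point $z\in Z$ that $\tau^J$ maps into one of them has the form $(m+\zeta)/R$, with $\zeta$ in that box and $m\in\{0,\dots,R-1\}^d$. Then
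$$\phi(z)=y_0+c_2\sum_iR^{-i}m_i+c_2\sum_iR^{-i}\zeta_i.$$
For distinct $m$, the first sum takes distinct multiples of $R^{-d}=\delta$ as values. The second varies by at most $\delta$ over the box. So at most $2+1/c_2$ vectors $m$ are compatible with the heights of $H$, and each contributes measure at most $r^d$. □

**Proof of Theorem 3(ii).** It suffices to treat large $N$. If $\theta\ge\kappa$, use Lemma 7(a) with $1/\delta$ an integer. If $\theta<\kappa$, use (b) on the cube and (c) on the cylinder. In each case $r=\delta\Lambda^{-J}$ can be placed within a constant factor of any small number. Put
$$\bar\beta=\max\{1,\beta\},\qquad \varepsilon=\gamma^{1-J}r^{\bar\beta}.$$
Then $\varepsilon\le\delta^\kappa$. In (a) this follows from $\beta=\kappa$. In (b) and (c) we have $r=\Lambda^{-nJ}$, and so $\gamma^{-J}r^\beta=\Lambda^{J(\theta-n\beta)}=\delta^\kappa$.

*The family.* Take a grid of cells of side $\delta$, and call the concentric cube of half the side the *core* of a cell. Averaging over shifts gives a grid for which $E$ maps a subset of $Z$ of measure at least $2^{-n}|Z|$ into cores. Keep the cells $H$ that meet $E(Z)$. For small $\delta$ they lie inside the layer. Let $\psi(s)=\prod_i\exp(-1/(s_i(1-s_i)))$ on $(0,1)^n$ and zero elsewhere. Every positive power of $\psi$ is smooth. With $x_H$ the lower corner of $H$, set
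$$p(x)=\varepsilon\sum_H\xi_H\,\psi\big((x-x_H)/\delta\big),\qquad \xi_H\in\{0,1\}.$$

*Membership.* If $\kappa=k$, plant $p$ in the cost. Its $C^k$ norm is bounded because $\varepsilon\le\delta^k$, and the dynamics do not depend on $\xi$.

Otherwise the class is $\mathcal U$ and $\kappa=k\theta$, and we plant $p$ in the dynamics. Then $b$ is a sum of disjoint rescaled copies of $\psi^{1/\theta}$ of height at most $C\delta^k$. Its $C^k$ norm is bounded, and its Lipschitz constant is at most $C\delta^{k-1}\to0$. Since $G$ is constant on $Y$, (B1) persists. On the cylinder the unperturbed maps have bounded $C^k$ norms by Lemma 7.

The surface $F$ of Lemma 6 lies within $r^{\bar\beta}$ of $3/4$. Since $E$ is $\Lambda^J$-Lipschitz,
$$\operatorname{Lip}F\le C\gamma^{J-1}(\varepsilon/\delta)\Lambda^J=Cr^{\bar\beta-1}\le C.$$
Thus (A1) and (A2) hold with tube half-width $1/10$ and $g^\pm=\gamma$. For $t\le\gamma/10$ we have $B_t=\{|y-F(z)|\le t/\gamma\}$, which gives (B3) for $K\ge K_0$.

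*The loss.* Let the $\xi_H$ be independent fair bits. By Lemma 6 an answer depends on at most one bit, whose cell is determined by the query. Reveal that bit to the learner. Given its internal randomness and its $N$ answers, all unrevealed bits are still fair. By (3), the $z\in Z$ that $E$ maps into cores of unrevealed cells have measure at least $2^{-n}|Z|-CNr^d$. Choose $r\asymp N^{-1/d}$ so that this is at least $2^{-n-1}|Z|$.

For such a $z$, the height $F(z)$ is $3/4$ or $3/4-\Delta(z)$ with equal probability, where $\Delta(z)\ge cr^{\bar\beta}$. On the middle third of the interval between these heights, either input has advantage at least $\gamma\Delta(z)/3$ with probability $1/2$. Integrating in $y$ gives at least $\gamma\Delta(z)^2/18$, and integrating in $z$ gives
$$\mathbb E\,L(\hat\pi)\ge cr^{2\bar\beta}\ge cN^{-2\bar\beta/d}.$$
Some $\xi$ attains at least this average. Telling the learner that the surface lies in the strip $|y-3/4|\le1/50$, together with the policy outside that strip, reveals nothing about $\xi$. □

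**Proof of Theorem 3(iii).** With known dynamics, the queries that fit $\mathcal X$ at mesh $CN^{-1/n}$ can be fixed in advance. The optimal policy of the fitted problem has advantage at most $t=2\|\hat q-q\|_\infty/(1-\gamma)\le CN^{-k/n}$. It errs only on $B_t$, so its loss is at most $Kt^2$.

For the lower bound take $J=1$ and the identity for $\tau$, and make two changes to the system. Replace $\phi(z)$ by an affine bijection $\phi(y)$ from $[0,1]$ onto the middle third of $Y$, which preserves (B1). Replace the number $3/4$ in $q_0$ by $y_1$, drawn uniformly from $[3/4,7/8]$. Plant $p$ in the cost, with $\varepsilon=\delta^k$ and an independent fair bit on every cell inside the layer. The derivation of (4) is unchanged and gives
$$Q^*(x,-)-Q^*(x,+)=\gamma\big(y_1-y-p(z,\phi(y))\big)\qquad(y\ge5/8),$$
with a difference above $\gamma/10$ elsewhere. Since $\operatorname{Lip}p\le C\delta^{k-1}\to0$, the zero set is a Lipschitz graph and (B3) holds.

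The queries reveal the bits of at most $N$ cells, and these cells are chosen independently of $(y_1,\xi)$. Reveal $y_1$ as well. For uniform $z$, the point $(z,\phi(y_1))$ is uniform on a fixed slab. It lies in the core of an unrevealed cell with probability at least $c-CN\delta^n$, which is bounded below for a suitable $\delta\asymp N^{-1/n}$.

On that event, and for a small constant $c_3$, consider the heights with $c_3\delta^k\le y_1-y\le2c_3\delta^k$. At these heights $p(z,\phi(y))$ is zero if the bit is zero, and at least $3c_3\delta^k$ if it is one. Either input thus has advantage at least $\gamma c_3\delta^k$ with probability $1/2$. Integration gives $\mathbb E\,L(\hat\pi)\ge c\delta^{2k}\ge cN^{-2k/n}$. □

**Proof of Corollaries 4 and 5.** On $\mathcal K$ we have $\beta=k(d+\vartheta)/n$, which exceeds one when $k\ge n/d$. Moreover
$$\frac{2\beta}{d}=(1-\vartheta)\frac{2k}{n}+\vartheta\frac{2k}{d},$$
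so Theorem 3(i) and (ii) give Corollary 4.

By the same two parts, the exponent $2/d$ can be improved exactly when $\beta>1$. On $\mathcal K$ this means $dk+\theta>n$. On $\mathcal U$ we have $\beta=\theta(dk+1)/n$ for $\theta\le1$, and $\beta>1$ for $\theta\ge1$. So there it means $\theta>n/(dk+1)$. □
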